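\documentclass[10pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\aspic}{ASPIC$^{+}$}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\conc}{\mathtt{Conc}}
\newcommand{\concs}{\mathtt{Concs}}
\newcommand{\vul}{\mathtt{Vul}}
\newcommand{\just}{\mathtt{Just}}
\newcommand{\To}{\Rightarrow}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\vsim}{\mathrel{|\kern-.4em\sim}}
\newcommand{\vsima}{\vsim_{a}}
\newcommand{\vsimj}{\vsim_{j}}

\begin{document}
\title{On the nonmonotonic reasoning axioms met by \aspic\\ when every attack succeeds: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Oren and Parsons classified two \aspic\ consequence relations, argument construction and justified conclusion, by the axioms of Kraus, Lehmann and Magidor. We give a short proof of the classification in the setting of their proofs: a fixed background theory, strict rules closed under transposition, and every attack counted as a defeat. The proof uses one order-reversing operator on sets of formulas, and never transforms an argument. For justified conclusions, Cut and Cautious Monotonicity are proved outright under grounded semantics, and extension by extension under complete, preferred and stable semantics. This qualification is necessary: Cautious Monotonicity fails for sceptical preferred and stable consequence, and both axioms fail for credulous complete, preferred and stable consequence.
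\end{abstract}

\section{Introduction}

The axioms of Kraus, Lehmann and Magidor \cite{klm} are a standard way of comparing nonmonotonic logics. Li, Oren and Parsons \cite{lop} applied them to the structured argumentation system \aspic\ \cite{mp}, counting every attack as a defeat. Their main result (Table~2 of \cite{lop}) is a classification. Argument construction obeys all the axioms they consider except Contraposition, and so does justification in strict theories. In general theories, justification keeps only Cut, Cautious Monotonicity, and the strict versions of Left Logical Equivalence and Right Weakening.

Their proofs take the axioms one at a time and splice chains of arguments. The difficulty with this method is that adding a formula changes the set of arguments. One must show that a spliced set is an extension of a different framework, a step which \cite{lop} asserts without verification.

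We avoid that step by working with conclusions alone. Each theory is represented by an operator on sets of formulas, borrowed from logic programming \cite{gl,vg}. The positive results then rest on the fact that a closure does not change when one of its own elements is added to its generators. Cut and Cautious Monotonicity follow together from a single identity. The only outside result we use is the Knaster--Tarski theorem, and theories may be infinite.

One claim of \cite{lop} has to be made precise. Cut and Cautious Monotonicity are stated there for every semantics, although justified conclusions are defined from a single extension. We prove both axioms for grounded semantics, where the extension is unique, and prove them extension by extension for complete, preferred and stable semantics. If the claim is instead read as being about sceptical or credulous consequence, it is false in general, and Section~\ref{sec:discussion} determines which parts survive.

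\section{\aspic\ Argumentation Framework}

\begin{definition}
An \emph{argumentation theory} $AT$ has the following components:
\begin{itemize}
\item a language $\lang$ with a symmetric negation $\phi\mapsto\ol{\phi}$;
\item a set $\rules_s$ of strict rules $\phi_1,\dots,\phi_k\to\phi$ and a set $\rules_d$ of defeasible rules $\phi_1,\dots,\phi_k\To\phi$, where each $r\in\rules_d$ has a name $n(r)\in\lang$;
\item a knowledge base $\K\subseteq\lang$, split into axioms $\K_n$ and ordinary premises $\K_p$.
\end{itemize}
We require closure under \emph{transposition}: replacing a premise $\phi_i$ of a strict rule by $\ol{\phi}$, and its conclusion $\phi$ by $\ol{\phi_i}$, gives a strict rule. The theory is \emph{strict} if $\rules_d=\K_p=\emptyset$, and \emph{defeasible} otherwise.
\end{definition}

An \emph{argument} $A$ is a finite derivation tree that obtains a formula $\conc(A)$ from members of $\K$ by the rules. We write $\concs(E)$ for the set of conclusions of a set $E$ of arguments. Undermining, rebutting and undercutting can be stated together.

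\begin{definition}
The set $\vul(B)$ of \emph{vulnerabilities} of an argument $B$ consists of $\ol{\phi}$ for each ordinary premise $\phi$ of $B$, and of $\ol{\phi}$ and $\ol{n(r)}$ for each defeasible rule $r$, with conclusion $\phi$, used in $B$. An argument $A$ \emph{attacks} $B$ if $\conc(A)\in\vul(B)$.
\end{definition}

As in \cite[footnote~3 and Section~4.3]{lop}, every attack counts as a defeat, so preferences play no further part. By a \emph{semantics} we mean one of the following four \cite{dung95}.

\begin{definition}
For a set $E$ of arguments, let $F(E)$ consist of the arguments all of whose attackers are attacked by a member of $E$. Then $E$ is a \emph{complete} extension if $E=F(E)$ and there is no attack within $E$. A complete extension is \emph{grounded} if it is the least one, \emph{preferred} if it is maximal, and \emph{stable} if it attacks every argument outside it.
\end{definition}

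Given a semantics, the set $\just(AT)$ of \emph{justified conclusions} is either the intersection (the \emph{sceptical} reading) or the union (the \emph{credulous} reading) of the sets $\concs(E)$ over all extensions $E$. When the extension is unique, both give the definition in \cite{lop}. A statement that names no semantics or reading is meant for all of them.

\section{Axiomatic Reasoning and \aspic}
\label{sec:axioms}

Table~\ref{tab:axioms} lists the axioms. A relation that obeys the first five is \emph{cumulative}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Abbr.} & \textbf{Axiom} & \textbf{Name}\\
\hline
Ref & $\alpha\vsim\alpha$ & Reflexivity\\
LLE & if $\alpha\hookrightarrow\beta$, $\beta\hookrightarrow\alpha$ and $\alpha\vsim\gamma$, then $\beta\vsim\gamma$ & Left Logical Equivalence\\
RW & if $\alpha\hookrightarrow\beta$ and $\gamma\vsim\alpha$, then $\gamma\vsim\beta$ & Right Weakening\\
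Cut & if $\alpha\vsim\beta$ and $\alpha\wedge\beta\vsim\gamma$, then $\alpha\vsim\gamma$ & Cut\\
CM & if $\alpha\vsim\beta$ and $\alpha\vsim\gamma$, then $\alpha\wedge\beta\vsim\gamma$ & Cautious Monotonicity\\
M & if $\alpha\hookrightarrow\beta$ and $\beta\vsim\gamma$, then $\alpha\vsim\gamma$ & Monotonicity\\
T & if $\alpha\vsim\beta$ and $\beta\vsim\gamma$, then $\alpha\vsim\gamma$ & Transitivity\\
CP & if $\alpha\vsim\beta$, then $\ol{\beta}\vsim\ol{\alpha}$ & Contraposition\\
\hline
\end{tabular}
\caption{The axioms of \cite{klm}, as interpreted in \cite{lop}.}
\label{tab:axioms}
\end{table}

The axioms are read against an arbitrary but fixed theory $AT$, as follows.\footnote{This is how the proofs and counter-examples of \cite{lop} use the relations. Definitions~11 and~12 there are worded with a quantifier over all theories that do not already yield $\beta$. Taken literally this includes the empty theory, so $\alpha\vsim\beta$ would force $\alpha=\beta$.}
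\begin{itemize}
\item $\alpha\hookrightarrow\beta$ says that $AT$ has a rule from $\alpha$ to $\beta$. The \emph{strict version} of an axiom requires a strict rule, and the \emph{defeasible version} allows either kind.
\item The antecedent $\alpha$ refers to the theory $AT_\alpha$, which adds $\alpha$ to $\K$. The antecedent $\alpha\wedge\beta$ refers to $AT_{\alpha,\beta}$, which adds both formulas.
\item Formulas are added either always as axioms or always as ordinary premises, and a formula that would be both is an axiom. Our results hold for either choice unless we say otherwise. In statements about strict theories they are added as axioms, so that the theory stays strict.
\end{itemize}

\section{Axioms and Consequences in \aspic}

For $X\subseteq\lang$, put
\[
U(X)=\{A : \vul(A)\cap X=\emptyset\},\qquad \Gamma X=\concs(U(X)).
\]
The arguments in $U(X)$ are those that can still be built after deleting the ordinary premises and defeasible rules that have a vulnerability in $X$. Hence \emph{$\Gamma X$ is the closure of the surviving part of $\K$ under the surviving rules}. Strict rules always survive, so $\Gamma X$ is closed under them.

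Enlarging $X$ deletes more, so
\begin{equation}\label{eq:anti}
U \text{ and } \Gamma \text{ reverse inclusions.}
\end{equation}
Adding $\beta$ to a theory leaves the surviving rules unchanged, and adds at most $\beta$ to the generators of the closure. So the operator $\Gamma'$ of the enlarged theory satisfies
\begin{equation}\label{eq:absorb}
\Gamma X\subseteq\Gamma' X,\quad\text{with equality if }\beta\in\Gamma X.
\end{equation}
We write $\Gamma_\alpha$ and $\Gamma_{\alpha,\beta}$ for the operators of $AT_\alpha$ and $AT_{\alpha,\beta}$. In examples, Latin letters are distinct atoms, rule names that are not shown are fresh atoms, and $\K$ is empty unless specified.

\subsection{Argument Construction}

\begin{definition}
$\alpha\vsima\beta$ means that $AT_\alpha$ has an argument for $\beta$, that is, $\beta\in\Gamma_\alpha\emptyset$.
\end{definition}

\begin{proposition}\label{prop:a}
In every theory, $\vsima$ satisfies Ref, Cut, CM, T, and both versions of LLE, RW and M.
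\end{proposition}
\begin{proof}
The set $\Gamma_\alpha\emptyset$ is the closure of $\K\cup\{\alpha\}$ under all rules, which gives \textbf{Ref} and \textbf{RW}. If it contains $\beta$, then it includes $\Gamma_\beta\emptyset$, giving \textbf{T}, and equals $\Gamma_{\alpha,\beta}\emptyset$, giving \textbf{Cut} and \textbf{CM}. A rule from $\alpha$ to $\beta$ yields $\alpha\vsima\beta$, so T implies \textbf{M}, which implies \textbf{LLE}.
\end{proof}

\begin{proposition}\label{prop:cp}
$\vsima$ violates CP in some strict theory and in some defeasible theory.
\end{proposition}
\begin{proof}
Take the strict rules $a\to b$ and $a,b\to c$ with their transpositions, or take the single rule $a\To c$. In both cases $a\vsima c$, but no rule applies to $\ol{c}$ alone.
\end{proof}

\subsection{Justified Conclusions}

\begin{definition}
$\alpha\vsimj\beta$ means that $\beta\in\just(AT_\alpha)$.
\end{definition}

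We first express the semantics through $\Gamma$. Call a set $X\subseteq\lang$ \emph{complete} for $\Gamma$ if
\[
X=\Gamma\Gamma X\subseteq\Gamma X .
\]
Call a complete set \emph{grounded} if it is least, \emph{preferred} if it is maximal, and \emph{stable} if $X=\Gamma X$.

\begin{proposition}\label{prop:sets}
The sets of conclusions of the complete, grounded, preferred and stable extensions are exactly the sets of formulas of the same name. The grounded set exists, and is included in every $Y$ with $\Gamma\Gamma Y\subseteq Y$.
\end{proposition}
\begin{proof}
Let $E$ be a set of arguments and $X=\concs(E)$. The arguments that $E$ does not attack form $U(X)$. An argument is in $F(E)$ iff none of these attacks it, so $F(E)=U(\Gamma X)$. Thus $E$ is complete iff
\[
E=U(\Gamma X)\subseteq U(X),
\]
and taking conclusions then shows that $X$ is complete. Conversely, if $X$ is complete, then $E=U(\Gamma X)$ has conclusions $X$ and satisfies the display by \eqref{eq:anti}. So $E\mapsto\concs(E)$ and $X\mapsto U(\Gamma X)$ are inverse bijections between complete extensions and complete sets. Both preserve inclusion, and hence least and maximal elements. A complete $E$ is stable iff $E=U(X)$, which holds iff $X=\Gamma X$.

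The Knaster--Tarski theorem \cite{tarski} says that a monotone map $f$ on a power set has a fixed point included in every $Y$ with $f(Y)\subseteq Y$. Let $G$ be this point for $f=\Gamma\Gamma$. Since $\Gamma G$ is also fixed by $\Gamma\Gamma$, we have $G\subseteq\Gamma G$. So $G$ is the least complete set.
\end{proof}

\begin{proposition}\label{prop:neg}
For $\vsimj$, each of the following fails in some defeasible theory: Ref (with formulas added as ordinary premises), the defeasible versions of LLE and RW, both versions of M, T, and CP. CP also fails in some strict theory.
\end{proposition}
\begin{proof}
In each theory used below, every attacker is itself unattacked. The unattacked arguments therefore form the only extension under each semantics.

\textbf{[Ref, LLE]} Take $\K_n=\{\ol{r}\}$ and the rules $a\To b$ and $b\To a$, the second named $r$. An added ordinary premise $r$ is attacked, so Ref fails. Also $a\vsimj a$ but not $b\vsimj a$, so defeasible LLE fails.

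\textbf{[RW, M, T]} Take $a\to b$ and $a\to\ol{r}$ with their transpositions, and a rule $b\To c$ named $r$. Then $a\vsimj b$ and $b\vsimj c$, but not $a\vsimj c$. This refutes all three.

\textbf{[CP]} The examples of Proposition~\ref{prop:cp} involve no attacks, so they apply unchanged.
\end{proof}

\begin{proposition}\label{prop:lle}
In every theory, $\vsimj$ satisfies the strict versions of RW and LLE.
\end{proposition}
\begin{proof}
\textbf{[RW]} A complete set is a value of the operator, so it is closed under strict rules.

\textbf{[LLE]} Let $\alpha\to\beta$ and $\beta\to\alpha$ be rules, and let $Z$ be closed under strict rules. By transposition, $Z$ contains both or neither of $\ol{\alpha}$ and $\ol{\beta}$. So $Z$ deletes the added $\alpha$ iff it deletes the added $\beta$, and when they survive, each derives the other. Hence $\Gamma_\alpha Z=\Gamma_\beta Z$. Every value of either operator is such a $Z$, so the two operators have the same complete sets and the same stable sets. Now apply Proposition~\ref{prop:sets}.
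\end{proof}

Together, Cut and CM say that adding a conclusion $\beta$ creates no conclusion and destroys none.

\begin{proposition}\label{prop:cum}
In every theory and under each semantics, Cut and CM hold \emph{extension by extension}: if $E$ is an extension of $AT_\alpha$ and $\beta\in\concs(E)$, then $AT_{\alpha,\beta}$ has an extension with exactly the same conclusions. In particular, $\vsimj$ satisfies Cut and CM under grounded semantics.
\end{proposition}
\begin{proof}
Write $\Gamma=\Gamma_\alpha$, $\Gamma'=\Gamma_{\alpha,\beta}$ and $X=\concs(E)$, and use Proposition~\ref{prop:sets} to pass to sets of formulas. If $Z\subseteq\Gamma X$, then $\beta\in X=\Gamma\Gamma X\subseteq\Gamma Z$. So by \eqref{eq:absorb},
\begin{equation}\label{eq:key}
\Gamma' Z=\Gamma Z\quad\text{for all } Z\subseteq\Gamma X.
\end{equation}

\textbf{[Complete, stable]} Taking $Z=X$ and $Z=\Gamma X$ shows that $X$ is complete for $\Gamma'$, and that it is stable for $\Gamma'$ if it is stable for $\Gamma$.

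\textbf{[Grounded]} Let $X$ be grounded for $\Gamma$ and $Y$ grounded for $\Gamma'$. By the previous case $Y\subseteq X\subseteq\Gamma X$. Then \eqref{eq:key} and \eqref{eq:absorb} give $\Gamma\Gamma Y=\Gamma\Gamma' Y\subseteq\Gamma'\Gamma' Y=Y$, so $X\subseteq Y$.

\textbf{[Preferred]} Let $X$ be preferred for $\Gamma$, and let $Y\supseteq X$ be complete for $\Gamma'$. Then $Y\subseteq\Gamma' Y\subseteq\Gamma' X=\Gamma X$, so \eqref{eq:key} applies to both $Y$ and $\Gamma' Y$. Thus $Y$ is complete for $\Gamma$, and $Y=X$.
\end{proof}

\begin{proposition}\label{prop:strict}
In a strict theory, $\vsimj$ satisfies all the axioms listed in Proposition~\ref{prop:a}.
\end{proposition}
\begin{proof}
There are no attacks, so the only extension contains every argument and $\vsimj$ equals $\vsima$.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Propositions~\ref{prop:a}--\ref{prop:strict} establish the classification of \cite{lop}.

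\begin{theorem}\label{thm:main}
Let strict rules be closed under transposition, let every attack be a defeat, and read the axioms as in Section~\ref{sec:axioms}. Under grounded semantics, $\vsima$ and $\vsimj$ behave as shown in Table~\ref{tab:summary}. The same holds under complete, preferred and stable semantics, with Cut and CM for $\vsimj$ understood extension by extension.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lccccc|ccc}
 & Ref & LLE & RW & Cut & CM & M & T & CP\\
$\vsima$ & Y & Y & Y & Y & Y & Y & Y & N\\
$\vsimj$ & (Y) & [Y] & [Y] & Y & Y & (Y) & (Y) & N
\end{tabular}
\caption{Y: holds in all theories. (Y): holds in all strict theories and fails in some defeasible theory (for Ref, when an ordinary premise is added). [Y]: the strict version holds in all theories and the defeasible version can fail. N: fails in some strict and in some defeasible theory.}
\label{tab:summary}
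\end{table}

It remains to ask whether Cut and CM hold for $\vsimj$ itself when there are several extensions. Sceptical Cut does. If every extension of $AT_\alpha$ yields $\beta$, then by Proposition~\ref{prop:cum} each has the conclusions of some extension of $AT_{\alpha,\beta}$, so $\just(AT_{\alpha,\beta})\subseteq\just(AT_\alpha)$. Sceptical complete consequence equals grounded consequence, so it satisfies CM too. Every other case fails, so the last clause of Theorem~\ref{thm:main} cannot be dropped. The first example below adapts Makinson's example for default logic \cite{makinson}.

\begin{proposition}
Sceptical $\vsimj$ can violate CM under preferred and stable semantics. Credulous $\vsimj$ can violate Cut, and can violate CM, under complete, preferred and stable semantics.
\end{proposition}
\begin{proof}
Take the rules $a\To p$, $p\To q$ and $q\To\ol{p}$. In $AT_a$, the argument for $\ol{p}$ attacks itself and so lies in no extension. The other three arguments form the only preferred and the only stable extension, with conclusions $\{a,p,q\}$. In $AT_{a,q}$, the set $\{a,q,\ol{p}\}$ is stable. So adding the conclusion $q$ destroys the sceptical conclusion $p$ and creates the credulous conclusion $\ol{p}$.

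For credulous CM, take $a\To p$, $p\To\ol{r}$ and a rule $a\To\ol{p}$ named $r$. In $AT_a$, both $\{a,p,\ol{r}\}$ and $\{a,\ol{p}\}$ are stable. In $AT_{a,\ol{r}}$, the added $\ol{r}$ is unattacked and attacks the only argument for $\ol{p}$.
\end{proof}

\section{The Rationality Postulates}

The proofs in \cite{lop} invoke closure under strict rules, one of the postulates of \cite{ca}. Here closure is obtained along the way, because every complete set is a value of $\Gamma$. The consistency postulates are not used, and the knowledge base need not be consistent.

Transposition is used once, for strict LLE, and that use is essential. Suppose the only rules were $a\to b$ and $b\to a$, with $\K_n=\{\ol{a}\}$ and formulas added as ordinary premises. Then $b\vsimj b$ would hold and $a\vsimj b$ would not.

\section{Related Work}

The classification is due to Li, Oren and Parsons, and our counter-example to Ref and LLE condenses two of theirs. All our comments concern the arXiv version \cite{lop}. We have not been able to consult the later proceedings version \cite{lop2}, which may treat multiple extensions differently.

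The closest other result is that of Borg and Stra{\ss}er \cite[Theorem~2 of the arXiv version]{bs}. They prove Cut and CM under grounded semantics in a general setting of premise--conclusion arguments, into which \aspic\ without preferences can be translated. They also show that this result does not extend to preferred semantics. They add the new formula as an unattackable fact, and rely on a condition that lets its uses be replaced by a derivation of it. Proposition~\ref{prop:cum} needs neither a translation nor a replacement of subarguments, and it also covers ordinary premises. Cut and CM for individual extensions were studied by \v{C}yras and Toni \cite{ct} for assumption-based argumentation, and by Dung \cite{dung16} for systems with priorities.

Our tools come from logic programming. The operator $\Gamma$ is the \aspic\ analogue of the Gelfond--Lifschitz operator \cite{gl}, and the least fixed point of $\Gamma\Gamma$ is Van Gelder's alternating fixpoint \cite{vg}. Vulnerabilities and Proposition~\ref{prop:sets} adapt the known correspondence between argumentation and logic programs \cite{dung95,csad}. The grounded case of Proposition~\ref{prop:cum} is the counterpart of the cumulativity of the well-founded semantics \cite{dix}. Lehtonen, Wallner and J\"arvisalo \cite{lwj} also treat \aspic\ without preferences directly at the level of premises and rules, for computational purposes. We claim none of these ideas. Our contribution is the short, self-contained derivation of the whole classification from them.

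\section{Conclusions}

When every attack succeeds, what an argument attacks depends only on its conclusion, so a theory can be replaced by the operator $\Gamma$. The results on argument construction are then properties of a closure. Strict LLE holds because two operators agree on sets closed under strict rules, and the results on Cut and CM hold because two operators agree below $\Gamma X$. If preferences may block attacks, defeat depends on more than the attacker's conclusion, and we make no claim about that case.

\end{document}
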